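\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\mx}{\mathbin{\bar{\otimes}}}

\begin{document}
\begin{frontmatter}

\title{Concatenation of Time-domain Stochastic Service Curves without Integrable Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The concatenation property turns the service guarantees of individual nodes into a guarantee for a path. In the temporal stochastic network calculus of Xie, Jiang and Xie, it requires bounding functions that can be integrated arbitrarily often, which excludes every power law. This paper determines how far the requirement can be relaxed for arbitrarily dependent FIFO nodes. For service curves with bounded increments and bounding functions tending to zero, it suffices that $\int_1^\infty j(u)\,du/u<\infty$ for the bounding function $j$ of every node but the last. No long-term rate has to be given up. For nodes with a common constant-rate curve the condition is also necessary. It can be dropped if violation probabilities are averaged over packets, or under stationarity. For $N$ nodes with a common constant-rate curve and bounding function $(1+u)^{-\beta}$, at a fixed load below one, the worst-case delay quantile is asymptotic to an explicit constant times $N^{1+1/\beta}$. A space-domain counterpart lowers the heavy-tailed delay bound of Liebeherr, Burchard and Ciucu to the order of their lower bound.
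\end{abstract}

\end{frontmatter}

\section{Introduction}

Stochastic network calculus describes a node by a service curve and a bounding function, which limits the probability that the node falls behind the curve by a given amount \cite{JL}. Xie, Jiang and Xie \cite{XJX} developed a \emph{time-domain} version of the theory, in which the curve assigns a deadline to every packet. Their concatenation theorem \cite[Theorem 9]{XJX} shows that such guarantees compose along a path, with no independence assumption.

That theorem needs bounding functions in the class $\bar{\mathcal G}$, whose members decay faster than every power. Some integrability is inherent in its proof, which adds up violation probabilities over all earlier packets. However, a service interruption with finite mean and infinite variance typically has a residual duration whose tail is not integrable even once. Power laws have been concatenated in the \emph{space-domain} \cite{LBC}, but there the upper and lower bounds on delay differ by a power of the path length. Two questions thus remain. Which bounding functions can be concatenated at all, and what is the best guarantee for a long path?

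This paper answers the first question for nodes with a common constant-rate curve, and the second, to first order, when these nodes also share a power-law bounding function. The key idea is that a FIFO node cannot make one packet very late without delaying its successors. A late packet can therefore be replaced in the analysis by a subsequent packet that is nearly on time, at a bounded price for each packet skipped. What matters is then the \emph{number} of late packets rather than their lateness. We obtain the following results for FIFO nodes whose bounding functions tend to zero.
\begin{itemize}
\item For curves with bounded increments, a logarithmic moment suffices for concatenation, even with a sublinear correction to the network curve. For a common constant-rate curve it is necessary, and an integral test identifies the corrections that work, up to a constant multiple (Theorems \ref{th:con} and \ref{th:low}, Corollary \ref{co:test}).
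\item For curves with bounded increments, no moment condition is needed on average over packets, or under stationarity (Theorem \ref{th:stat}).
\item For identical constant-rate guarantees with a power-law bounding function, we find the worst-case delay quantile on long paths, including its leading constant (Theorem \ref{th:delay}).
\item From the space-domain guarantees used in \cite{LBC} for Pareto traffic of index $\alpha\in(1,2)$, we derive delay quantiles $O(N^{\alpha/(\alpha-1)})$ on $N$ nodes. This is the order of the lower bound given there (Theorem \ref{th:space}).
\end{itemize}

Section \ref{sec:model} fixes the model and reviews earlier work. Section \ref{sec:trans} introduces corrected service curves and the sample-path transformation behind the time-domain upper bounds. Section \ref{sec:prop} presents the results and Section \ref{sec:end} concludes. The proofs are in the appendix.

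\section{Network Model and Related Work}\label{sec:model}

The following assumptions are in force in the time-domain.
\begin{itemize}
\item One flow crosses $N\ge2$ lossless FIFO nodes in tandem. We write $H=N-1$.
\item Several packets may leave a node at the same instant.
\item The input and the nodes may depend on one another in any way. Stationarity is assumed only where stated.
\end{itemize}

\subsection{Notations and System Specification}

Packet $n=0,1,\dots$ enters the tandem at time $a(n)=d^0(n)$ and leaves node $k$ at time $d^k(n)\ge d^{k-1}(n)$. By the FIFO assumption, each $d^k$ is non-decreasing. The end-to-end delay is $D(n)=d^N(n)-a(n)$. A \emph{tandem} means a joint law of these sequences, the input included.

The set of non-negative non-increasing functions on $[0,\infty)$ is $\bar{\mathcal F}$. Its subset $\bar{\mathcal G}$ consists of the functions all of whose iterated tail integrals are finite. A function is \emph{vanishing} if it tends to $0$ at infinity. We write $[x]^+=\max(x,0)$ and $[x]_1=\min(x,1)$.

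\subsection{Mathematical Basis}

A \emph{curve} is a non-negative non-decreasing function on $\{1,2,\dots\}$. The max-plus convolutions of a sequence with a curve, and of two curves, are
\begin{align*}
a\mx\gamma(n)&=\max_{0\le m\le n}\{a(m)+\gamma(n-m+1)\},\\
\gamma\mx\gamma'(n)&=\max_{1\le m\le n}\{\gamma(m)+\gamma'(n-m+1)\}.
\end{align*}
The first is as in \cite{XJX}. The second is shifted by one index from the definition there, so that $(a\mx\gamma)\mx\gamma'=a\mx(\gamma\mx\gamma')$. For instance, two servers with unit service times delay the first packet by two units. Bounding functions are combined by the min-plus convolution $j\otimes j'(x)=\inf_{0\le y\le x}\{j(y)+j'(x-y)\}$.

\subsection{State of the Art in Concatenation}

We use two models from \cite{XJX}.

\begin{definition}\textbf{(i.d Stochastic Service Curve)}
A system with input $a$ and output $d$ provides the inter-departure time stochastic service curve (i.d SSC) $\gamma$ with bounding function $j\in\bar{\mathcal F}$ if
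$P\{d(n)-a\mx\gamma(n)>x\}\le j(x)$ for all $n,x\ge0$.
\end{definition}

\begin{definition}\textbf{(v.w.d Stochastic Arrival Curve)}
The input has the virtual-waiting-delay stochastic arrival curve (v.w.d SAC) $\lambda$ with bounding function $h\in\bar{\mathcal F}$ if, for all $n,x\ge0$,
\[
P\Big\{\max_{0\le m\le n}\{\lambda(n-m)-a(n)+a(m)\}>x\Big\}\le h(x).
\]
\end{definition}

Suppose that node $k$ provides the i.d SSC $\gamma^k$ with $j^k\in\bar{\mathcal G}$. Theorem 9 of \cite{XJX}, taken with all its parameters $\eta_k$ equal to $\eta>0$, gives the tandem the convolution of the curves $\gamma^k(n)+(k-1)\eta n$, with bounding function
\begin{equation}\label{eq:old}
j^{1,\eta}\otimes\dots\otimes j^{H,\eta}\otimes j^N,\qquad
j^{k,\eta}(x)=\Big[j^k(x)+\frac1\eta\int_x^\infty j^k(u)\,du\Big]_1 .
\end{equation}
The combination of a rate correction with a union bound comes from the space-domain \cite{CBL,JL}. For exponential tails it gives delays of order $N\log N$, and this order is attained \cite{BLC}. Integrability can be avoided by assuming a bounded time scale or a stronger service model \cite{BLP,XJ}. Independence allows other methods \cite{Bou,CM,Fid}, which concern light tails.

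The closest work is that of Liebeherr, Burchard and Ciucu \cite{LBC}. They use monotonicity of sample paths and a geometric time grid, and concatenate space-domain curves with bounding functions $L\sigma^{-\beta}$. For Pareto traffic, where $\beta=\alpha-1$, they bound the delay quantiles by
\begin{equation}\label{eq:gap}
O\big(N^{\frac{\alpha+1}{\alpha-1}}(\log N)^{\frac1{\alpha-1}}\big)
\quad\text{and}\quad
\Omega\big(N^{\frac{\alpha}{\alpha-1}}\big).
\end{equation}
We know of no published result that closes this gap, or that gives a necessary and sufficient tail condition for concatenation.

Several ingredients below are borrowed. Splitting each term of a longest path into a threshold and an excess goes back to Meilijson and N\'adas \cite{MN}. The covering argument for Theorem \ref{th:stat} is that of the maximal ergodic inequality \cite{Wie}, and its converse uses the stop-loss identity for comonotone sums \cite{Dha}. Sublinear relaxations of traffic envelopes appear in \cite{RF}. As in \cite{BLC}, our lower bounds make the same packet slow at many nodes.

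\section{Time-domain Modeling and Transformations}\label{sec:trans}

\subsection{Corrected Network Service Curves}

From now on, node $k$ provides the i.d SSC $\gamma^k$ with bounding function $j^k\in\bar{\mathcal F}$. Thus its \emph{lateness}
\[
X_k(m)=d^k(m)-d^{k-1}\mx\gamma^k(m)
\]
satisfies $P\{X_k(m)>y\}\le j^k(y)$ for $y\ge0$. We fix $\rho>0$ with
\begin{equation}\label{eq:rho}
\gamma^k(n+1)-\gamma^k(n)\le\rho\qquad(n\ge1,\ 1\le k\le N).
\end{equation}
Unless stated otherwise, $\rho$ is finite. This covers all latency-rate curves and all sub-additive curves.

\begin{definition}\textbf{(Correction)}
A correction of slope $\eta>0$ is a positive curve $\psi$ with $\psi(n+1)-\psi(n)\le\eta$ for all $n$. The corrected network curve and the network lateness are
\[
\gamma_\psi=\gamma^1\mx\big((\gamma^2\mx\cdots\mx\gamma^N)+\psi\big),\qquad
Z(n)=d^N(n)-a\mx\gamma_\psi(n).
\]
The correction is \emph{admissible} for the guarantees $(\gamma^k,j^k)_{k\le N}$ if there is a vanishing $j^*\in\bar{\mathcal F}$ such that every tandem with these guarantees provides the i.d SSC $\gamma_\psi$ with bounding function $j^*$.
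\end{definition}

Note that $\gamma_\psi\le(\gamma^1\mx\cdots\mx\gamma^N)+\psi$, so a correction $\psi(n)=o(n)$ costs no long-term rate. If $\gamma^k(n)=\rho n$ for all $k$, then $\gamma_\psi(n)=\rho(n+H)+\psi(n)$.

\subsection{Transformation of Lateness into Bounded Costs}

The following deterministic lemma charges each earlier packet a bounded cost, however late it is.

\begin{lemma}\label{le:path}\textbf{(Sample-path Bound)}
Let $0<\rho\le\infty$ and let $\psi$ be a correction of slope $\eta$. Fix $n\ge0$, an integer $w\ge1$, and non-negative non-decreasing thresholds $y_k(\ell)$, $\ell\ge1$, for $k=1,\dots,H$. Let $\kappa(m)=\rho+\eta w$ if $w$ divides $m$, and $\kappa(m)=\rho$ otherwise. Put
\begin{align*}
c_k(m)&=\min\big\{\kappa(m),\,[X_k(m)-y_k(n-m+1)]^+\big\},\\
U(n)&=\sum_{k=1}^H[X_k(n)-y_k(1)-\kappa(n)]^+ .
\end{align*}
On every sample path there is $\mu\in\{0,\dots,n\}$ such that, with $\ell=n-\mu+1$,
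\[
Z(n)\le X_N(n)+U(n)+\eta(w-1)+\sum_{k=1}^H\Big(y_k(\ell)+\sum_{m=\mu}^n c_k(m)\Big)-\psi(\ell).
\]
\end{lemma}

\textbf{Remark.} With $w=1$, every cost is at most $\rho+\eta$. Larger values of $w$ are needed only for the exact constants in Theorem \ref{th:delay}.

\section{Fundamental Properties}\label{sec:prop}

\subsection{Concatenation Property}

\begin{theorem}\label{th:con}\textbf{(Concatenation Property)}
Consider a tandem satisfying Eq.(\ref{eq:rho}) and a correction $\psi$ of slope $\eta$. Let $n,x,x_N\ge0$.
\begin{enumerate}
\item Let $y_k(\ell)$ be non-negative non-decreasing thresholds such that
$g(\ell)=x+\psi(\ell)-\sum_{k=1}^Hy_k(\ell)$ is positive and non-decreasing. Put $\hat g(\ell)=\min\{g(\ell),\rho+\eta\}$. Then, even if $\rho=\infty$,
\begin{multline}\label{eq:gen}
P\{Z(n)>x+x_N\}\le j^N(x_N)+\sum_{k=1}^Hj^k(y_k(1))\\
+\sum_{k=1}^H\sum_{\ell\ge2}\frac1{g(\ell)}\int_{y_k(\ell)}^{y_k(\ell)+\hat g(\ell)}j^k(u)\,du .
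\end{multline}
\item For $\rho<\infty$, $0<\theta<1$ and $T(\ell)=(x+\psi(\ell))/H$,
\begin{multline}\label{eq:main}
P\{Z(n)>x+x_N\}\le j^N(x_N)+\sum_{k=1}^Hj^k(\theta x/H)\\
+\frac{\rho+\eta}{(1-\theta)H}\sum_{k=1}^H\sum_{\ell\ge2}\frac{j^k(\theta T(\ell))}{T(\ell)} .
\end{multline}
If $\psi(n)=\eta n$, the last term is at most
\begin{equation}\label{eq:lin}
\frac{\rho+\eta}{(1-\theta)\eta}\sum_{k=1}^H\int_{\theta x/H}^\infty\frac{j^k(u)}{u}\,du .
\end{equation}
\end{enumerate}
\end{theorem}

\textbf{Remark.} The first part contains Eq.(\ref{eq:old}). For $N=2$, take $\rho=\infty$, $\psi(n)=\eta n$ and $y_1(\ell)=x+\eta(\ell-1)$, so that $g=\eta$. For larger $N$, regard nodes $2,\dots,N$ as one node and use induction. The gain in the second part is the factor $1/u$ under the integral.

The series in Eq.(\ref{eq:main}) reappears in a lower bound, which holds for every bounding function.

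\begin{theorem}\label{th:low}\textbf{(Converse)}
Let $\gamma^k(n)=\rho n$ for all $k$, let $j\in\bar{\mathcal F}$, and let $\psi$ be a correction of slope $\eta$. For a non-empty $K\subseteq\{1,\dots,H\}$, put $r=\rho$ if $|K|=1$ and $r=\rho-\eta/|K|$ otherwise, and assume $r>0$. For every $n\ge0$ and $x>0$ there is a tandem in which the nodes of $K$ have bounding function $j$, the other nodes have zero lateness, and
\[
P\{Z(n)\ge x\}\ge\Big[\sum_{\ell=1}^{n+1}p\Big(\frac{x+\psi(\ell)}{|K|}\Big)\Big]_1,
\]
where
\[
p(T)=\inf_{0\le y<T}\frac{r\,j(y)}{T-y+r}\ \ge\ \frac{r\,j(T)}{T+r}.
\]
The input is deterministic. If $\psi(n)=\eta n$, it is $a(m)=(\rho+\eta)m$.
\end{theorem}

Together, the two theorems identify the class that should replace $\bar{\mathcal G}$.

\begin{corollary}\label{co:test}\textbf{(Integral Test)}
Let $\gamma^k(n)=\rho n$ and let $j^k$ be vanishing for all $k\le N$.
\begin{enumerate}
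\item Let $\psi$ be an unbounded correction. Some positive multiple of $\psi$ is admissible if and only if, for some $c>0$,
\[
\sum_{\ell\ge1}\frac{j^k(c\,\psi(\ell))}{\psi(\ell)}<\infty\qquad(k=1,\dots,H).
\]
\item The following are equivalent:
\begin{enumerate}
\item[(a)] $\int_1^\infty j^k(u)\,du/u<\infty$ for $k=1,\dots,H$;
\item[(b)] some correction is admissible;
\item[(c)] $\psi(n)=\eta n$ is admissible for every $\eta>0$;
\item[(d)] some correction $\psi(n)=o(n)$ is admissible.
\end{enumerate}
\end{enumerate}
The ``if'' in part 1, and the implications from (a) to (b), (c) and (d), hold for all curves satisfying Eq.(\ref{eq:rho}).
\end{corollary}

\begin{example}\rm
Let $\gamma^k(n)=\rho n$ and $j^k(u)=(1+u)^{-\beta}$ with $\beta>0$. By Theorems \ref{th:con} and \ref{th:low}, the correction $n^q$, $0<q\le1$, is admissible exactly when $q>1/(1+\beta)$. A union bound over packets would need $q>1/\beta$, which is impossible for $\beta\le1$. For $j^k(u)=(\ln(e+u))^{-b}$ with $b>0$, an admissible correction exists exactly when $b>1$.
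\end{example}

\subsection{Concatenation on Average and under Stationarity}

The tandem in Theorem \ref{th:low} is built to delay one chosen packet. The next theorem shows that this cannot be done to most packets. Define
\[
\hat j^k(x)=\frac1\eta\int_x^{x+\rho+\eta}j^k(u)\,du,\qquad
\check j^k(x)=\frac1\eta\int_x^{x+\rho}j^k(u)\,du .
\]
Both are vanishing whenever $j^k$ is.

\begin{theorem}\label{th:stat}\textbf{(Concatenation without a Moment Condition)}
Assume Eq.(\ref{eq:rho}) and let $\psi(n)=\eta n$.
\begin{enumerate}
\item For all $M\ge1$ and $x\ge0$,
\[
\frac1M\sum_{n=0}^{M-1}P\{Z(n)>x\}\le\hat j^1\otimes\dots\otimes\hat j^H\otimes j^N(x).
\]
Suppose also that $X_k(m)\le\tilde X_k(m)$ for $k\le H$, where $(\tilde X_1,\dots,\tilde X_H)$ is jointly stationary and $P\{\tilde X_k(m)>y\}\le j^k(y)$ for $y\ge0$. Then the same bound holds for every single $P\{Z(n)>x\}$.
\item Conversely, let $\gamma^k(n)=\rho n$ for all $k$, and let $j^1,\dots,j^H$ be continuous, convex and vanishing. For every $x>0$ there is a tandem with input $a(n)=(\rho+\eta)n$, jointly stationary lateness and $X_N=0$, such that
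\[
\liminf_{n\to\infty}P\{Z(n)>x-\eta\}\ge\big[\check j^1\otimes\dots\otimes\check j^H(x)\big]_1 .
\]
\end{enumerate}
\end{theorem}

\textbf{Remark.} We have $\check j^k\ge\frac{\rho}{\rho+\eta}\hat j^k$. In the setting of part 2 with $j^N=0$, the two bounds (capped at one) therefore differ only by a shift of $\eta$ and by at most the utilization $\rho/(\rho+\eta)$ as a factor, whatever the length of the path.

\subsection{End-to-end Service Guarantees}

Let all nodes provide the i.d SSC $\rho n$ with the same bounding function $j$. Let the input have the v.w.d SAC $(\rho+\eta)n$ with a vanishing bounding function $h$. For $0<\varepsilon<1$, let $Q_N$ be the infimum of all $z$ such that every such tandem satisfies
\[
\sup_nP\{D(n)>z\}\le\varepsilon .
\]
This is the best delay bound that any method can deduce from these models. Define $\bar Q_N$ in the same way with $\limsup_{M}\frac1M\sum_{n<M}$ in place of $\sup_n$.

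\begin{theorem}\label{th:delay}\textbf{(Worst-case Delay on Long Paths)}
Fix $\rho,\eta,\varepsilon,h,j$ and let $N\to\infty$.
\begin{enumerate}
\item If $j(u)=(1+u)^{-\beta}$ with $\beta>0$, then
\[
Q_N\sim\Big(1+\frac1\beta\Big)^{1+1/\beta}\Big(\frac{\rho}{\eta\varepsilon}\Big)^{1/\beta}N^{1+1/\beta}.
\]
\item If $j$ is positive, continuous and convex, and $\limsup_{u\to\infty}j(cu)/j(u)<1$ for every $c>1$, then
\[
\bar Q_N\sim N\,j^{-1}\Big(\frac{\eta\varepsilon}{\rho N}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{example}\rm
For $j(u)=e^{-u}$, part 2 gives $\bar Q_N\sim N\ln N$. For $j(u)=(1+u)^{-\beta}$, the two parts give $Q_N/\bar Q_N\to(1+1/\beta)^{1+1/\beta}$. This is the price of protecting every packet rather than the average packet.
\end{example}

\subsection{Space-domain Counterpart}

A guarantee at fixed packet indices differs from a guarantee at fixed times, so the comparison with \cite{LBC} needs its own statement. Let $\mathcal A_0(t)$ be the cumulative input and $\mathcal A_k(t)$ the cumulative output of node $k$. These processes are non-decreasing, left-continuous and zero at time $0$. Write
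\[
\mathcal A*S_{R,\sigma}(t)=\inf_{0\le s\le t}\big\{\mathcal A(s)+[R(t-s)-\sigma]^+\big\}.
\]

\begin{theorem}\label{th:space}\textbf{(Space-domain Concatenation)}
Suppose that $P\{\mathcal A_k(t)<\mathcal A_{k-1}*S_{R,\sigma}(t)\}\le f^k(\sigma)$ for all $t\ge0$, $\sigma>0$ and $k\le N$, with $f^k$ non-increasing. For $0<\delta<R$ and $0<\theta<1$,
\begin{equation}\label{eq:space}
P\{\mathcal A_N(t)<\mathcal A_0*S_{R-\delta,\sigma}(t)\}\le
\frac{R}{(1-\theta)\delta}\sum_{k=1}^N\int_{\theta\sigma/N}^\infty\frac{f^k(u)}u\,du .
\end{equation}
If $f^k(\sigma)=L\sigma^{-\beta}$ for all $k$, with $\beta>0$, this probability is at most
\[
(1+1/\beta)^{1+\beta}\,\frac R\delta\,L\,N^{1+\beta}\sigma^{-\beta}.
\]
Suppose further that, for a vanishing $f^0$ and all $t,\sigma\ge0$,
\[
P\Big\{\sup_{s\le t}\{\mathcal A_0(t)-\mathcal A_0(s)-(R-\delta)(t-s)\}>\sigma\Big\}\le f^0(\sigma).
\]
Then, for fixed $R,\delta,L,\beta,f^0$, each quantile of the delay $\inf\{z\ge0:\mathcal A_0(t-z)\le\mathcal A_N(t)\}$ is $O(N^{1+1/\beta})$, uniformly in $t$.
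\end{theorem}

\textbf{Remark.} The power-law hypothesis is the \emph{ht} service curve of \cite{LBC}. With $\beta=\alpha-1$, the theorem replaces the upper bound in Eq.(\ref{eq:gap}) by $O(N^{\alpha/(\alpha-1)})$.

\section{Conclusions and Open Issue}\label{sec:end}

For FIFO nodes whose curves have bounded increments, concatenation does not need integrable bounding functions. A logarithmic moment is enough for a per-packet guarantee, and it is necessary for a common constant-rate curve. On average, or under stationarity, vanishing bounding functions are enough. The same sample-path bound gives the leading constant of the worst-case delay for identical constant-rate guarantees with power-law tails.

We have not found the exact worst-case violation probability for a fixed number of nodes. Theorems \ref{th:con} and \ref{th:low} differ in their prefactors, in the boundary terms and in the factor $\theta$ inside $j$. For curves with unbounded increments, Eq.(\ref{eq:gen}) remains valid, but the weakest tail condition is left open.

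\appendix
\section{Proofs of theorems and lemmas}

\noindent\textbf{Proof of Lemma \ref{le:path}}
\begin{proof}
Step (1): a path through the nodes. Put $s_N=n$ and proceed for $k=N,\dots,1$. Given $s_k$, let $m_{k-1}\le s_k$ attain the maximum in $d^{k-1}\mx\gamma^k(s_k)$, and put $l_k=s_k-m_{k-1}$. If $k\ge2$, let $s_{k-1}$ be the first $m\in[m_{k-1},n]$ with
\[
X_{k-1}(m)-y_{k-1}(n-m+1)\le\kappa(m),
\]
or $n$ if there is none. By construction and by the FIFO order,
\[
d^k(s_k)=d^{k-1}(m_{k-1})+\gamma^k(l_k+1)+X_k(s_k),
\]
and $d^k(m_k)\le d^k(s_k)$ for $1\le k\le H$. Hence
\begin{equation}\label{eq:A1}
d^N(n)\le a(m_0)+\sum_{k=1}^N\gamma^k(l_k+1)+X_N(n)+\sum_{k=1}^HX_k(s_k).
\end{equation}
Let $\mu=\min_{1\le k\le H}m_k$ and $\ell=n-\mu+1$. The choice of $s_k$ and the monotonicity of the thresholds give
\begin{equation}\label{eq:A2}
\sum_{k=1}^HX_k(s_k)\le U(n)+\sum_{k=1}^H\big(y_k(\ell)+c_k(s_k)\big).
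\end{equation}
Call $(k,m)$ a \emph{skip} if $1\le k\le H$ and $m_k\le m<s_k$. Every skip has $c_k(m)=\kappa(m)$. Let $F$ be the number of skips. If $\rho=\infty$, then $F=0$ and we read $\rho F$ as $0$.

Step (2): the service curves. Telescoping gives $\sum_{k=1}^Nl_k=n-m_0+F$. Telescoping over the nodes $k>k^*$, where $k^*\ge1$ and $m_{k^*}=\mu$, gives $l:=\sum_{k=2}^Nl_k\ge n-\mu$. Choose integers $0\le l'_k\le l_k$ with
\[
\sum_{k=2}^Nl'_k=l':=\min\{l,n-m_0\},\qquad l'_1=n-m_0-l'=[l_1-F]^+ .
\]
The total reduction is $F$. By Eq.(\ref{eq:rho}) and the definition of $\gamma_\psi$,
\[
\sum_{k=1}^N\gamma^k(l_k+1)\le\gamma_\psi(n-m_0+1)-\psi(l'+1)+\rho F .
\]
Since $l'\ge n-\max\{\mu,m_0\}$ and $\psi$ has slope $\eta$, it follows that
\begin{equation}\label{eq:A3}
a(m_0)+\sum_{k=1}^N\gamma^k(l_k+1)\le a\mx\gamma_\psi(n)-\psi(\ell)+\rho F+\eta[m_0-\mu]^+ .
\end{equation}

Step (3): the cost of the skips. Let $\mu\le m<m_0$, and take the smallest $k\ge1$ with $m_k\le m$. Then $s_k\ge m_{k-1}>m$, so $(k,m)$ is a skip. If $b$ counts the skips whose packet index is divisible by $w$, we obtain $[m_0-\mu]^+\le wb+w-1$. Therefore
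\begin{equation}\label{eq:A4}
\rho F+\eta[m_0-\mu]^+\le\eta(w-1)+\sum_{k=1}^H\sum_{m=m_k}^{s_k-1}c_k(m).
\end{equation}
Combine Eqs.(\ref{eq:A1})--(\ref{eq:A4}) and use $[m_k,s_k]\subseteq[\mu,n]$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:con}}
\begin{proof}
Apply Lemma \ref{le:path} with $w=1$. The first two terms of Eq.(\ref{eq:gen}) bound the probability that $X_N(n)>x_N$ or that $X_k(n)>y_k(1)$ for some $k\le H$. Outside this event, $U(n)=0$ and all $c_k(n)=0$. If in addition $Z(n)>x+x_N$, the lemma gives
\[
\sum_{k=1}^H\sum_{m=\mu}^{n-1}c_k(m)>g(n-\mu+1).
\]
As $g$ is positive and non-decreasing, this implies
\[
\sum_{k=1}^H\sum_{m=0}^{n-1}\min\Big\{1,\frac{c_k(m)}{g(n-m+1)}\Big\}\ge1 .
\]
With $\ell=n-m+1$, the expectation of a summand equals
\[
\frac1{g(\ell)}\int_0^{\hat g(\ell)}P\{X_k(m)>y_k(\ell)+u\}\,du .
\]
Markov's inequality proves Eq.(\ref{eq:gen}).

For the second part take $y_k(\ell)=\theta T(\ell)$, so that $g(\ell)=(1-\theta)HT(\ell)$. Each integral in Eq.(\ref{eq:gen}) is at most $(\rho+\eta)j^k(\theta T(\ell))$, which gives Eq.(\ref{eq:main}). If $\psi(n)=\eta n$, the points $T(\ell)$ have spacing $\eta/H$. Since $j^k(\theta T)/T$ is non-increasing in $T$, comparison with an integral gives Eq.(\ref{eq:lin}).
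\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:low}}
\begin{proof}
Write $V_k=d^{k-1}\mx\gamma^k$. For $\gamma^k(n)=\rho n$ we always have
\begin{equation}\label{eq:V}
V_k(m)\ge d^{k-1}(m)+\rho,\qquad V_k(m+1)\ge V_k(m)+\rho .
\end{equation}
Hence, if $X_N=0$, then for $0\le m\le n$,
\begin{equation}\label{eq:chain}
d^N(n)\ge a(m)+\rho(n-m+N)+\sum_{k=1}^HX_k(m).
\end{equation}

Let $a(m)=\rho m+\psi(n+1)-\psi(n-m+1)$ for $m\le n$, and let later packets arrive with spacing $\rho+\eta$. Every $m\le n$ then attains the maximum in $a\mx\gamma_\psi(n)$, that is,
\begin{equation}\label{eq:flat}
a\mx\gamma_\psi(n)=a(m)+\rho(n-m+N)+\psi(n-m+1).
\end{equation}
In this proof put $T(\ell)=(x+\psi(\ell))/|K|$. Choose numbers $0\le q_\ell\le p(T(\ell))$, $1\le\ell\le n+1$, whose sum is the claimed lower bound. Select scenario $\ell$ with probability $q_\ell$. With the remaining probability, set $d^k=V_k$ at all nodes.

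In scenario $\ell$, let $m^*=n-\ell+1$ and define the departures node by node. Set $d^k(m)=V_k(m)$ if $k\notin K$ or $m<m^*$. Otherwise set
\[
d^k(m)=\max\{V_k(m),\,V_k(m^*)+T(\ell)\}.
\]
By Eq.(\ref{eq:V}), these departures are non-decreasing and $d^k\ge d^{k-1}$. Eqs.(\ref{eq:chain}) and (\ref{eq:flat}) at $m^*$ give $Z(n)\ge|K|T(\ell)-\psi(\ell)=x$.

It remains to check the guarantee of a node $k\in K$. Fix $m\le n$ and let $\ell'=n-m+1$. Scenarios $\ell<\ell'$ give $X_k(m)=0$. In a scenario $\ell\ge\ell'$,
\[
X_k(m)=[T(\ell)-V_k(m)+V_k(m^*)]^+\le[T(\ell')-r(\ell-\ell')]^+ .
\]
For $|K|\ge2$ the inequality follows from Eq.(\ref{eq:V}) and $T(\ell)-T(\ell')\le\eta(\ell-\ell')/|K|$. For $|K|=1$, the input has spacing at least $\rho$ and no upstream node is late. Thus $V_k(m)=a(m)+k\rho$, and equality holds.

Consequently $P\{X_k(m)>y\}=0$ for $y\ge T(\ell')$. For $0\le y<T(\ell')$, at most $(T(\ell')-y+r)/r$ scenarios give $X_k(m)>y$. Each has probability at most $p(T(\ell'))$, because $p$ is non-increasing. Their total probability is at most $j(y)$ by the definition of $p$. Finally, $X_k(m)\le X_k(n)$ for $m>n$.
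\end{proof}

\noindent\textbf{Proof of Corollary \ref{co:test}}
\begin{proof}
(1) Suppose that the series converge. Apply Eq.(\ref{eq:main}) to the correction $2Hc\,\psi$, with $\theta=1/2$ and $x_N=x$. The bound does not depend on $n$ or on the tandem, and it tends to $0$ as $x\to\infty$ by dominated convergence.

Conversely, let $C\psi$ be admissible, and choose $x>1$ with $j^*(x-1)<1$. Theorem \ref{th:low} with $K=\{k\}$, applied for every $n$, gives
\[
\sum_{\ell\ge1}\frac{\rho\,j^k(x+C\psi(\ell))}{x+C\psi(\ell)+\rho}\le1 .
\]
For large $\ell$ we have $x+C\psi(\ell)+\rho\le2C\psi(\ell)$. So the series in the statement converges with $c=2C$.

(2) Eq.(\ref{eq:lin}) shows that (a) implies (c). Each of (c) and (d) implies (b). Every correction is at most $Cn$ for some $C$, and enlarging a correction preserves admissibility. Hence (b) implies (a), by part 1 with $\psi(n)=n$.

To deduce (d) from (a), let $f(u)=\sum_{k\le H}j^k(u/(2H))/u$. This function is non-increasing and integrable on $[1,\infty)$. Choose $1<u_1<u_2<\cdots$ tending to infinity with $\int_{u_i}^\infty f\le2^{-i}$, and let $\phi(u)=1+\#\{i:u_i\le u\}$. Then $\phi\to\infty$ and $\int_1^\infty\phi f<\infty$. Let $\psi$ be the inverse of $u\mapsto\int_0^u\phi$. It is a correction of slope $1$ with $\psi(1)=1$ and $\psi(n)=o(n)$, and
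\[
\sum_{\ell\ge2}f(\psi(\ell))\le\int_1^\infty f(\psi(t))\,dt=\int_1^\infty\phi(u)f(u)\,du<\infty .
\]
For $\theta=1/2$ the last term of Eq.(\ref{eq:main}) is $2(\rho+1)\sum_{\ell\ge2}f(x+\psi(\ell))$, which tends to $0$. The sufficiency arguments used only Theorem \ref{th:con}, so they apply to all curves satisfying Eq.(\ref{eq:rho}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:stat}}
\begin{proof}
(1) Take constant thresholds $y_k$ in Lemma \ref{le:path}, so that $C(m)=\sum_{k\le H}c_k(m)$ does not depend on $n$. Define the random set
\[
\mathcal E=\Big\{n:\ \sum_{m=\mu}^nC(m)>\eta(n-\mu+1)\text{ for some }0\le\mu\le n\Big\}.
\]
Take the largest element $n$ of $\mathcal E\cap[0,M)$ and a corresponding interval $[\mu,n]$. Repeat with the largest element below $\mu$, and so on. The resulting intervals are disjoint and cover $\mathcal E\cap[0,M)$. Thus $\eta\,|\mathcal E\cap[0,M)|\le\sum_{m<M}C(m)$, and for every $w$,
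\begin{equation}\label{eq:cover}
\sum_{n<M}P\{n\in\mathcal E\}\le\frac1\eta\sum_{m<M}E[C(m)].
\end{equation}

Now let $w=1$, so that $E[C(m)]\le\eta\sum_{k\le H}\hat j^k(y_k)$. If $n\notin\mathcal E$, then $C(n)\le\eta<\kappa(n)$, which forces $U(n)=0$. Lemma \ref{le:path} then gives $Z(n)\le X_N(n)+\sum_{k\le H}y_k$. For any $y_1+\dots+y_N=x$ with $y_k\ge0$, we get
\[
P\{Z(n)>x\}\le P\{n\in\mathcal E\}+j^N(y_N).
\]
Average over $n<M$ and take the infimum over the $y_k$.

In the stationary case, define $\tilde{\mathcal E}\supseteq\mathcal E$ from the $\tilde X_k$. The event $n\in\tilde{\mathcal E}$ concerns the windows of lengths $1,\dots,n+1$ ending at $n$. By stationarity its probability is non-decreasing in $n$. It is therefore at most the limit of its averages, to which Eq.(\ref{eq:cover}) applies.

(2) Let $\nu_k(y)=j^k(y)-j^k(y+\rho)$. This function is continuous, vanishing and, by convexity, non-increasing. For $u>0$ let $T_k(u)$ be the length of $\{y\ge0:\nu_k(y)>u\}$. Then $T_k(u)>y$ exactly when $u<\nu_k(y)$. So $T_k$ is non-increasing, right-continuous and zero for large $u$, and
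\[
\int_0^\infty[T_k(u)-y]^+du=\int_y^\infty\nu_k(v)\,dv=\eta\,\check j^k(y).
\]
Put $S=\sum_{k\le H}T_k$ and $u^*=\inf\{u>0:S(u)\le x\}$. Choose $y_1,\dots,y_H$ with sum $x$ such that $T_k(u^*)\le y_k\le T_k(u^*-)$ if $u^*>0$, and $y_k\ge T_k(0+)$ if $u^*=0$. For each $u$, the differences $T_k(u)-y_k$ are all non-negative or all non-positive. Hence $[S-x]^+=\sum_k[T_k-y_k]^+$. With $\Lambda(u)=\lceil[S(u)-x]^+/\eta\rceil$, we obtain
\[
I:=\int_0^\infty\Lambda(u)\,du\ \ge\ \check j^1\otimes\dots\otimes\check j^H(x).
\]
Moreover $I<\infty$, since $\Lambda\le S/\eta+S/x$. We may assume $I>0$. Let $\tau=\min\{1,1/I\}$.

Partition the integers into the cycles of a stationary marked renewal process. The cycle law is proportional to the following finite measure. An \emph{active} cycle has a mark $u$ with $S(u)>x$, weight $\tau\,du$ and length $\Lambda(u)$. An \emph{idle} cycle has weight $1-\tau I$ and length $1$. The lengths integrate to $1$ under this measure. Therefore an active cycle with mark in $du$ starts at a given integer with probability $\tau\,du$, and a given integer lies in an active cycle with probability $\tau I=[I]_1$.

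For $k\le H$, let $X_k(m)$ be the supremum of $[T_k(u)-\rho(m-m^*)]^+$ over the active cycles with start $m^*\le m$, where $u$ is the mark of the cycle. These processes are jointly stationary, and for $y\ge0$,
\[
P\{X_k(m)>y\}\le\sum_{i\ge0}\nu_k(y+i\rho)=j^k(y).
\]
In particular they are almost surely finite. Let $X_N=0$, and define $d^k=d^{k-1}\mx\gamma^k+X_k$ on $m\ge0$. Since $X_k\ge0$ and $X_k(m+1)\ge X_k(m)-\rho$, Eq.(\ref{eq:V}) shows that this is a FIFO tandem.

For the given input, $Z(n)=D(n)-N\rho-\eta$. Let $n$ lie in an active cycle with start $m^*\ge0$ and mark $u$. Then $\eta(n-m^*)<S(u)-x$, and Eq.(\ref{eq:chain}) gives
\[
D(n)\ge N\rho+S(u)-\eta(n-m^*)>N\rho+x .
\]
The probability that the cycle containing $n$ starts before $0$ tends to $0$, which completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:delay}}
\begin{proof}
Let $\psi(n)=\eta n$. Then
\[
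D(n)=Z(n)+N\rho+\eta+\max_{m\le n}\{(\rho+\eta)(n-m)-a(n)+a(m)\}.
\]
The last term is zero for the input $a(n)=(\rho+\eta)n$, which is therefore allowed. In general,
\begin{equation}\label{eq:DZ}
P\{D(n)>z+N\rho+\eta+w\}\le P\{Z(n)>z\}+h(w).
\end{equation}
We use Lemma \ref{le:path} with the same thresholds $y(\ell)$ at all nodes. Put $J(y)=\frac1{\eta w}\int_y^{y+\eta w}j(u)\,du$. With $\ell=n-m+1$,
\begin{equation}\label{eq:EC}
\begin{aligned}
E[c_k(m)]&\le\rho\,j(y(\ell))+\mathbf 1\{w\text{ divides }m\}\,\eta w\,J(y(\ell)),\\
P\{U(n)>\eta w\}&\le H\,J(y(1)).
\end{aligned}
\end{equation}
The second line is Markov's inequality for $\sum_{k\le H}\min\{\eta w,[X_k(n)-y(1)]^+\}$.

(1) Put $B=(1+1/\beta)^{1+\beta}$. Fix $c>0$ and let $x=cH^{1+1/\beta}$.

\emph{Upper bound.} Take $\theta=\beta/(1+\beta)$ and
\[
w=\lceil x/\sqrt H\rceil,\qquad y(\ell)=\theta(x+\eta\ell)/H,\qquad g(\ell)=(1-\theta)(x+\eta\ell).
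\]
By Lemma \ref{le:path}, the event $Z(n)>x+3\eta w$ implies that $X_N(n)>\eta w$, or $U(n)>\eta w$, or
\[
\Phi:=\sum_{k=1}^H\sum_{m=0}^n\frac{c_k(m)}{g(n-m+1)}>1 .
\]
Since $j(u)\le u^{-\beta}$, the terms $\rho j(y(\ell))$ in Eq.(\ref{eq:EC}) contribute to $E[\Phi]$ at most
\[
\frac{\rho H^{1+\beta}}{\theta^\beta(1-\theta)}\sum_{\ell\ge1}(x+\eta\ell)^{-1-\beta}\le\frac\rho\eta Bc^{-\beta}.
\]
Let $b=\min\{\beta,1\}/2$. For $u\ge y$ we have $j(u)\le y^{b-\beta}u^{-b}$, whence $J(y)\le2y^{b-\beta}(\eta w)^{-b}$. The remaining terms of $E[\Phi]$ involve values of $\ell$ in a progression of step $w$. Along it, $\sum(x+\eta\ell)^{b-\beta-1}=O(x^{b-\beta}/w)$. These terms therefore contribute
\[
O\big(H^{1+\beta-b}x^{b-\beta}w^{-b}\big)=O(H^{-b/2}),
\]
uniformly in $n$. The same estimate holds for $HJ(y(1))$. Also $j(\eta w)\to0$ and $h(w)\to0$, while $w+N=o(x)$. By Eq.(\ref{eq:DZ}), uniformly over packets and tandems,
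\[
P\{D(n)>(1+o(1))x\}\le\frac\rho\eta Bc^{-\beta}+o(1).
\]

\emph{Lower bound.} Apply Theorem \ref{th:low} with $K=\{1,\dots,H\}$, so that $r\to\rho$. The maximum of $z^\beta(s-z)$ over $0<z<s$ is $s^{1+\beta}/(\beta B)$. Taking $z=1+y$ gives $p(T)\ge r\beta B(T+r+1)^{-1-\beta}$. Thus
\[
\sum_{\ell\ge1}p\Big(\frac{x+\eta\ell}H\Big)\ge\frac{rHB}\eta\Big(\frac{x+\eta}H+r+1\Big)^{-\beta}\longrightarrow\frac\rho\eta Bc^{-\beta}.
\]
If this limit exceeds $\varepsilon$, then for all large $N$ some tandem and some $n$ have $P\{D(n)>x\}>\varepsilon$. Letting $c$ approach $(\rho B/(\eta\varepsilon))^{1/\beta}$ from either side proves part 1.

(2) The hypotheses make $j$ vanishing and strictly decreasing. So $v=j^{-1}(\eta\varepsilon/(\rho N))$ is defined for large $N$ and tends to infinity. Fix $c>1$, and choose $0<q<1$ with $j(cu)\le qj(u)$ for large $u$.

\emph{Upper bound.} Take the constant threshold $y=cv$ and $w=\lceil v\sqrt N\rceil$. For each fixed $i\ge1$ and large $N$, splitting the integral at $c^iv$ gives
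\[
J(y)\le\Big(\frac{c^iv}{\eta w}+q^i\Big)j(v).
\]
Hence $J(y)=o(j(v))=o(1/N)$. By Lemma \ref{le:path}, the event $Z(n)>Ny+2\eta w$ implies that $n\in\mathcal E$, or $U(n)>\eta w$, or $X_N(n)>y$. By Eqs.(\ref{eq:cover}) and (\ref{eq:EC}), the upper limit of its average probability is at most
\[
H\frac\rho\eta j(y)+2HJ(y)+j(y)\le q\varepsilon+o(1).
\]
Eq.(\ref{eq:DZ}) now gives $\bar Q_N\le(c+o(1))Nv$.

\emph{Lower bound.} Use Theorem \ref{th:stat}(2) with $x=H(v/c-\rho)$. Since $\check j$ is convex, its $H$-fold min-plus convolution at $x$ equals
\[
H\check j(v/c-\rho)\ge H\frac\rho\eta j(v/c)\ge\frac HN\cdot\frac\varepsilon q .
\]
This exceeds $\varepsilon$ for large $N$, so $\bar Q_N\ge(1/c-o(1))Nv$. Let $c\downarrow1$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:space}}
\begin{proof}
Fix $t$ and $\sigma$. For $s\in[0,t]$ put $y(s)=\theta(\sigma+\delta(t-s))/N$. Let $\mathcal B$ be the set of $s\in[0,t]$ such that $\mathcal A_k(s)<\mathcal A_{k-1}*S_{R,y(s)}(s)$ for some $k$. By left-continuity, the infima can be restricted to rational points, so $\mathcal B$ is jointly measurable in time and outcome. Also $0\notin\mathcal B$. Define
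\[
\Phi=\int_{\mathcal B}\frac{R\,ds}{(1-\theta)(\sigma+\delta(t-s))}.
\]
By Fubini's theorem, $E[\Phi]$ is at most the right-hand side of Eq.(\ref{eq:space}). It suffices to show that $\Phi\le1$ implies $\mathcal A_N(t)\ge\mathcal A_0*S_{R-\delta,\sigma}(t)$.

Let $\xi>0$ and $t_N=t$. Given $t_k$, choose $s_k\in[0,t_k]\setminus\mathcal B$ within $\xi$ of the supremum of this set. Then choose $t_{k-1}\in[0,s_k]$ with
\[
\mathcal A_k(t_k)\ge\mathcal A_k(s_k)\ge\mathcal A_{k-1}(t_{k-1})+[R(s_k-t_{k-1})-y(s_k)]^+-\xi .
\]
Summing over $k$ and using $y(s_k)\le y(t_0)$ gives
\[
\mathcal A_N(t)\ge\mathcal A_0(t_0)+\Big[R(t-t_0)-R\sum_{k=1}^N(t_k-s_k)-Ny(t_0)\Big]^+-N\xi .
\]
The intervals $[s_k,t_k]$ lie in $[t_0,t]$ and have disjoint interiors. Each is contained in $\mathcal B$ apart from a part of length at most $\xi$. If $\Phi\le1$, then
\[
R\,|\mathcal B\cap[t_0,t]|\le(1-\theta)(\sigma+\delta(t-t_0)).
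\]
It follows that
\[
\mathcal A_N(t)\ge\mathcal A_0*S_{R-\delta,\sigma}(t)-N(1+R)\xi .
\]
Letting $\xi\downarrow0$ proves Eq.(\ref{eq:space}). The power-law bound follows with $\theta=\beta/(1+\beta)$.

For the delay, let $z=2\sigma/(R-\delta)$. If $t\le z$, the delay is at most $z$. Otherwise, suppose that the network guarantee holds at $t$ and that the input bound holds at $t-z$, both with parameter $\sigma$. For $s\le t-z$,
\[
\mathcal A_0(s)+(R-\delta)(t-s)-\sigma=\mathcal A_0(s)+(R-\delta)(t-z-s)+\sigma\ge\mathcal A_0(t-z).
\]
For $s>t-z$ we have $\mathcal A_0(s)\ge\mathcal A_0(t-z)$. Thus $\mathcal A_N(t)\ge\mathcal A_0(t-z)$. The delay therefore exceeds $z$ with probability at most
\[
f^0(\sigma)+(1+1/\beta)^{1+\beta}(R/\delta)LN^{1+\beta}\sigma^{-\beta}.
\]
This falls below any given level when $\sigma$ is a sufficiently large constant multiple of $N^{1+1/\beta}$.
\end{proof}

\end{document}
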